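# A short proof of a frequency-based stability condition for switched nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kundu's theorem on input/output-to-state stability (IOSS) of switched nonlinear systems under restricted switching. The theorem assumes linearly comparable Lyapunov-like functions with exponential rates, minimum and maximum dwell times, and bounds on the frequencies of activations and switches, valid on every interval, under which decay outweighs growth. The proof consists of one counting estimate and one integrating factor. It gives explicit constants and works under a weaker inequality than the original one.

**Keywords.** Switched systems, input/output-to-state stability, multiple Lyapunov-like functions.

## 1. Introduction

A switched system follows one member of a family of subsystems at a time [9]. It is input/output-to-state stable (IOSS) if its state is bounded, up to a vanishing transient, in terms of the past inputs and outputs. The property is a nonlinear form of detectability and underlies the estimation of the state norm [4].

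Müller and Liberzon [11] proved IOSS under an average dwell time condition together with a bound on the time spent in non-IOSS subsystems. For impulsive systems, Hespanha, Liberzon and Teel [2] derived input-to-state stability (ISS) from a bound, on every interval, on the growth accumulated through flows and jumps. Mancilla-Aguilar and Haimovich [10] reduced ISS of switched impulsive systems to stability of a scalar comparison system without inputs.

This paper concerns the setting of Kundu [5], where the permitted switches and a range of dwell times for each subsystem are prescribed. The main theorem of [5] deduces IOSS from multiple Lyapunov-like functions [1], bounds on how often each subsystem and each switch occurs, and an inequality between the resulting decay and growth. Its proof iterates a Lyapunov estimate over the dwell intervals and evaluates the input integral on each of them. The resulting sum is split into stable and unstable parts, and each part is compared with a geometric series using the minimum spacing of the switches. The later papers [6, 7] use the same iteration for other classes of signals.

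We prove the theorem in two short steps, made possible by two choices.

- Growth and decay are balanced *per switch*, and only the net decay is converted into time. No upper bound on the number of switches is then needed.
- The input integral is never cut into pieces. One integrating factor cancels the rates and the jumps of the Lyapunov-like functions, and one bound on that factor controls the initial state, the input and the output together.

The iteration, the splitting of the input sum and both geometric series disappear. The tools are classical, and Remark 3 records their origins. The proof uses no result from the cited papers.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_I$ for its essential supremum over an interval $I$, and $\lfloor\cdot\rfloor$ for the integer part. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual classes of comparison functions.

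## 2. Problem statement and preliminaries

Let $\mathcal P=\mathcal P_S\sqcup\mathcal P_U$ be a finite set, whose two parts index the IOSS and the non-IOSS subsystems. A *switching signal* is a right-continuous, piecewise constant map $\sigma:[0,+\infty[\to\mathcal P$. It generates the system

$$
\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)),\qquad x(0)=x_0, \tag{1}
$$

with state $x(t)\in\mathbb R^d$, input $v(t)\in\mathbb R^m$ and output $y(t)$. The maps $f_p$ are locally Lipschitz, the maps $h_p$ are continuous, and all of them vanish at the origin. Inputs are measurable and essentially bounded, and solutions are understood in the sense of Carathéodory. As is usual for IOSS [4], estimates on a solution are asserted throughout its maximal interval of existence.

**Definition 1.** System (1) is *IOSS* under $\sigma$ if, for some $\alpha,\chi_1,\chi_2\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$, all its solutions satisfy

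$$
\alpha(\|x(t)\|)\le\beta(\|x_0\|,t)+\chi_1(\|v\|_{[0,t]})+\chi_2(\|y\|_{[0,t]}). \tag{2}
$$

We are given a set $E$ of ordered pairs of distinct elements of $\mathcal P$, and dwell time bounds $0<\delta_p\le\Delta_p<+\infty$. Put $\delta_{\min}=\min_p\delta_p$ and $\Delta_{\max}=\max_p\Delta_p$.

**Definition 2.** Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the discontinuities of $\sigma$. We call $\sigma$ *admissible* if, for all $i\ge0$,

$$
(\sigma(\tau_i),\sigma(\tau_{i+1}))\in E,\qquad \delta_{\sigma(\tau_i)}\le\tau_{i+1}-\tau_i\le\Delta_{\sigma(\tau_i)}.
$$

The hypotheses on the subsystems are those of [5].

**Assumption 1.** There are $C^1$ functions $V_p:\mathbb R^d\to[0,+\infty[$, functions $\underline\alpha,\overline\alpha,\gamma_1,\gamma_2\in\mathcal K_\infty$, and numbers $\lambda_p$, positive on $\mathcal P_S$ and negative on $\mathcal P_U$, such that for all $p,\xi,\eta$,

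$$
\underline\alpha(\|\xi\|)\le V_p(\xi)\le\overline\alpha(\|\xi\|), \tag{3}
$$

$$
\nabla V_p(\xi)\cdot f_p(\xi,\eta)\le-\lambda_pV_p(\xi)+\gamma_1(\|\eta\|)+\gamma_2(\|h_p(\xi)\|). \tag{4}
$$

**Assumption 2.** For each $(p,q)\in E$ there is $\mu_{pq}>0$ with

$$
V_q(\xi)\le\mu_{pq}V_p(\xi)\quad\text{for all }\xi. \tag{5}
$$

Let $E_-$ and $E_+$ consist of the pairs with $\mu_{pq}<1$ and $\mu_{pq}>1$, respectively. We use one index $j$ for both subsystems and switches. The indices that contribute decay form $J_-=\mathcal P_S\cup E_-$, and those that contribute growth form $J_+=\mathcal P_U\cup E_+$. Each $j\in J=J_-\cup J_+$ has a positive weight:

$$
w_p=|\lambda_p|\delta_p\ \ (p\in\mathcal P_S),\qquad
w_p=|\lambda_p|\Delta_p\ \ (p\in\mathcal P_U),\qquad
w_{pq}=|\ln\mu_{pq}|.
$$

For $0\le s\le t$, let $\mathrm N(s,t)$ count the switches in $]s,t]$. Of these, $\mathrm N_p(s,t)$ lead into subsystem $p$, and $\mathrm N_{pq}(s,t)$ lead from $p$ to $q$. The time spent in $p$ during $]s,t]$ is $\mathrm T_p(s,t)$. The problem is to deduce (2) from bounds on the frequencies $\mathrm N_j/\mathrm N$.

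## 3. Main result

**Assumption 3.** Numbers $\rho_j\ge0$, $j\in J$, are given such that

$$
G:=\sum_{j\in J_+}w_j\rho_j\;<\;D:=\sum_{j\in J_-}w_j\rho_j. \tag{6}
$$

The $\rho_j$ serve as frequency bounds, so $G$ and $D$ measure growth and decay per switch.

**Definition 3.** For $r\ge0$, let $\mathcal S(r)$ be the set of admissible signals such that, for all $0\le s\le t$,

$$
\begin{aligned}
\mathrm N_j(s,t)&\ge\rho_j\mathrm N(s,t)-r, && j\in J_-,\\
\mathrm N_j(s,t)&\le\rho_j\mathrm N(s,t)+r, && j\in J_+.
\end{aligned} \tag{7}
$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $r\ge0$, and put*

$$
\kappa=\frac{D-G}{\Delta_{\max}},\qquad K=\exp\Big(D-G+(r+1)\sum_{j\in J}w_j\Big).
$$

*Under any $\sigma\in\mathcal S(r)$, every solution of (1) satisfies*

$$
\underline\alpha(\|x(t)\|)\le Ke^{-\kappa t}\,\overline\alpha(\|x_0\|)+K\int_0^te^{-\kappa(t-s)}g(s)\,ds, \tag{8}
$$

*where $g(s)=\gamma_1(\|v(s)\|)+\gamma_2(\|y(s)\|)$. Hence (1) is IOSS, uniformly over $\mathcal S(r)$, with*

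$$
\alpha=\underline\alpha,\qquad \beta(u,t)=Ke^{-\kappa t}\,\overline\alpha(u),\qquad \chi_i=\frac K\kappa\,\gamma_i\quad(i=1,2).
$$

The proof is in Section 6. When there are no outputs the estimate gives ISS, and when there are no inputs either it gives global asymptotic stability. The main theorem of [5] is contained in the following special case.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\rho_j\in[0,1[$, $j\in J$, be such that the sums $D$ and $G$ satisfy*

$$
-\frac{D}{\Delta_{\max}}+\frac{G}{\delta_{\min}}<0. \tag{9}
$$

*Fix positive integers $\tilde\rho_j$, $j\in J_+$. Then (1) is IOSS, uniformly over all admissible signals that satisfy, on every interval,*

$$
\mathrm N_j\ge\lfloor\rho_j\mathrm N\rfloor\quad(j\in J_-),\qquad
\mathrm N_j\le\tilde\rho_j+\lfloor\rho_j\mathrm N\rfloor\quad(j\in J_+). \tag{10}
$$

*Proof.* Inequality (9) gives $G<(\delta_{\min}/\Delta_{\max})D\le D$. Conditions (10) give (7) with $r$ the largest of $1$ and the $\tilde\rho_j$. ∎

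**Remark 1.** Inequality (9) is that of [5, Assumption 3], and (10) collects the four frequency conditions of [5, Definition 3]. There the $\rho_j$ are written $\rho^S_p,\rho^U_p,\rho^-_{pq},\rho^+_{pq}$. Theorem 1 of [5] has further hypotheses: upper bounds on sums of the $\rho_j$, the identities $\sum_{p}\mathrm N_p=\sum_{E_-\cup E_+}\mathrm N_{pq}=\mathrm N$, and

$$
\Big\lfloor\frac{t-s}{\Delta_{\max}}\Big\rfloor\le\mathrm N(s,t)\le\Big\lfloor\frac{t-s}{\delta_{\min}}\Big\rfloor .
$$

The last upper bound fails on any interval shorter than $\delta_{\min}$ that contains a switch, so a literal reading makes the class of signals in [5] empty. We do not exploit this. Corollary 1 assumes none of these further hypotheses, and so it yields the theorem whether that bound is kept, corrected by adding $1$, or deleted.

**Remark 2.** Condition (6) cannot be relaxed to $G\le D$. Take two scalar subsystems $\dot x=-\lambda_px/2$ with $\lambda_1>0>\lambda_2$, zero outputs, $V_p=x^2$ and $\mu_{12}=\mu_{21}=1$. Let $\sigma$ alternate between them, staying for time $\delta_1$ in the first and $\Delta_2$ in the second. It satisfies (10) with $\rho_1=\rho_2=1/2$ and $\tilde\rho_2=1$. Each period multiplies $x^2$ by $e^{-2(D-G)}$, so IOSS fails when $G\ge D$.

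**Remark 3.** The exponent $\Xi$ in Section 6 and the idea of estimating it term by term come from [5]. Worst-case weights are added switch by switch along walks in [7, Proposition 1]. The slack $r$ plays the part of the chatter bound in [3]. The integrating factor is the classical device for linear differential inequalities with jumps [8]. Bounding the accumulated exponent on every interval to obtain ISS is an idea found in [2], and in [12] for time-varying systems.

One could also derive IOSS from the comparison method of [10, Theorem 3.1]. That route still needs the counting in Step 1 below. It also requires treating $y$ as an input, putting (4) into implication form with perturbed rates, and the analysis of level crossings by which that theorem is proved. Step 2 replaces all of this with one differentiation and one check at a switch.

## 4. Numerical example

We take the family of [5, Section 4], with $\mathcal P_S=\{1,2\}$, $\mathcal P_U=\{3,4\}$ and

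$$
f_p(x,v)=\begin{pmatrix}a_px_1+\sin(x_1-x_2)+c_pv\\ a_px_2+b_p\sin(x_2-x_1)+c_pv\end{pmatrix},\qquad h_p(x)=x_1-x_2 .
$$

The permitted switches are $E=\{(1,2),(1,4),(2,1),(2,3),(3,4),(4,1)\}$, and the other data are as follows.

| $p$ | $a_p$ | $b_p$ | $c_p$ | $\delta_p$ | $\Delta_p$ | $2V_p$ | $\lambda_p$ |
|---|---|---|---|---|---|---|---|
| 1 | $-1$ | $0.8$ | $0$ | $1$ | $2$ | $x_1^2+1.25x_2^2$ | $7/4$ |
| 2 | $-1$ | $0.8$ | $0.5$ | $1$ | $1.5$ | $x_1^2+1.25x_2^2$ | $7/4$ |
| 3 | $1$ | $1$ | $0$ | $1.5$ | $2$ | $x_1^2+x_2^2$ | $-13/6$ |
| 4 | $1$ | $1$ | $0.5$ | $1.2$ | $1.5$ | $x_1^2+x_2^2$ | $-13/6$ |

Here $\nabla V_p\cdot f_p=2a_pV_p+y\sin y+c_p(x_1+x_2/b_p)v$. Young's inequality gives (4) with $\gamma_1(u)=1.5u^2$ and $\gamma_2(u)=u^2$. Condition (5) holds with $\mu_{41}=1.25$ and all other $\mu_{pq}=1$.

Let $\sigma$ repeat the sequence $1,2,1,2,1,2,3,4$ with arbitrary admissible dwell times. Choose $\rho_1=\rho_2=3/8$ and $\rho_3=\rho_4=\rho_{41}=1/8$. These frequencies are exact on any eight consecutive switches, and a shorter remainder causes an error of at most $3$. Thus $\sigma\in\mathcal S(3)$. Since

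$$
D=1.3125,\qquad G=\tfrac18\Big(\tfrac{91}{12}+\ln1.25\Big)\approx0.976,
$$

Theorem 1 gives IOSS with $\kappa\approx0.168$. The left side of (9) is about $0.32$, so the original inequality fails for these data.

## 5. Concluding remarks

The theorem of [5] follows from a single exponential bound on an integrating factor. The integral form (8) also bears on state-norm estimation, which [5, Section 5] proposes for further study. Under the hypotheses of Theorem 1, the stable scalar filter $\dot z=-\kappa z+\gamma_1(\|v\|)+\gamma_2(\|y\|)$ satisfies

$$
\underline\alpha(\|x(t)\|)\le Ke^{-\kappa t}\big(\overline\alpha(\|x_0\|)+|z(0)|\big)+K|z(t)|,
$$

because the integral in (8) equals $z(t)-e^{-\kappa t}z(0)$. This filter does not switch and does not need to observe $\sigma$.

## 6. Proof of Theorem 1

Fix $\sigma\in\mathcal S(r)$ and a solution defined on $[0,t]$. For $0\le s\le t$, put

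$$
\Xi(s)=\sum_{(p,q)\in E}\mathrm N_{pq}(s,t)\ln\mu_{pq}-\sum_{p\in\mathcal P}\lambda_p\mathrm T_p(s,t).
$$

**Step 1: counting.** All counts and durations in this step refer to $]s,t]$. At most one stay in subsystem $p$ is cut by each endpoint of this interval, so

$$
(\mathrm N_p-1)\delta_p\le\mathrm T_p\le(\mathrm N_p+1)\Delta_p .
$$

The term of $\Xi(s)$ with index $j$ is therefore at most $-w_j(\mathrm N_j-1)$ for $j\in J_-$, and at most $w_j(\mathrm N_j+1)$ for $j\in J_+$. The terms with $\mu_{pq}=1$ vanish. Summing and using (7), we get

$$
\Xi(s)\le-(D-G)\,\mathrm N+(r+1)\sum_{j\in J}w_j .
$$

The switches cut $]s,t]$ into at most $\mathrm N+1$ pieces of length at most $\Delta_{\max}$, so $\mathrm N\ge(t-s)/\Delta_{\max}-1$. Since $D>G$,

$$
e^{\Xi(s)}\le Ke^{-\kappa(t-s)}. \tag{11}
$$

**Step 2: integrating.** Let $W(s)=e^{\Xi(s)}V_{\sigma(s)}(x(s))$. While subsystem $p$ is active, $\Xi$ is affine with slope $\lambda_p$ and $W$ is absolutely continuous. By (4),

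$$
\dot W=e^{\Xi}\big(\lambda_pV_p(x)+\nabla V_p(x)\cdot f_p(x,v)\big)\le e^{\Xi}g\quad\text{almost everywhere.}
$$

At a switch from $p$ to $q$ at a time $\tau\in\,]0,t]$, we have $\Xi(\tau)=\Xi(\tau^-)-\ln\mu_{pq}$, so (5) gives $W(\tau)\le W(\tau^-)$. Thus $W$ never jumps upward. As $\Xi(t)=0$,

$$
V_{\sigma(t)}(x(t))=W(t)\le e^{\Xi(0)}V_{\sigma(0)}(x_0)+\int_0^te^{\Xi(s)}g(s)\,ds .
$$

Inserting (11) and (3) gives (8). The integral in (8) is at most $\big(\gamma_1(\|v\|_{[0,t]})+\gamma_2(\|y\|_{[0,t]})\big)/\kappa$, which gives (2) with the stated functions. ∎
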